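\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tX}{\tilde{X}}

\title{The Limits of Pure-Pixel Identification via\\ Correlation-Based Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine how far pre-whitening can be improved as a preconditioning for the successive projection algorithm (SPA) in near-separable nonnegative matrix factorization. For $n$ pixels and $r$ endmembers, with $3\le r\le n/4$, Gillis and Ma (arXiv:1406.5286) proved that pre-whitened SPA tolerates relative noise of order $r^{-1/2}n^{-3/2}$. We show that its true threshold is $\Theta(n^{-1})$. We then consider all preconditioners that are, like pre-whitening, functions of the correlation matrix of the data. The best threshold in this class is $\Theta(n^{-1/2})$ when $r$ is fixed, but $\Theta(n^{-3/4})$ as soon as $r\ge \ln^2 n$; the exponent changes when $r$ is of order $\ln n$. Both rates are attained by one explicit preconditioner, which has no tuning parameter and costs the same as pre-whitening. The matching impossibility results make no regularity or symmetry assumption on the preconditioner. The exponent $3/4$ is the price of not knowing the noise level: when that level is given, the best threshold is $\Theta(n^{-1/2})$ for every $r$.
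\end{abstract}

\section{Introduction}

In the linear mixing model for a hyperspectral image, each of $n$ pixels is a mixture of $r$ unknown spectra, the endmembers. If every endmember appears alone in some pixel, unmixing the image amounts to locating these pure pixels. With noise, this is the near-separable nonnegative matrix factorization problem \cite{AGKM}. We use the model of \cite{GM}.

\begin{assumption}[Near-Separable Matrix]\label{ass}
The data matrix is $\tX=WH+N\in\R^{m\times n}$, where $W\in\R^{m\times r}$ has rank $r$, the abundance matrix $H=[I_r,H']\Pi$ is nonnegative with column sums at most one, $\Pi$ is a permutation, and $\|N(:,j)\|\le\epsilon$ for all $j$, with $\epsilon>0$.
\end{assumption}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma=\sigma_{\min}(W)$ and $\kappa(W)=\|W\|/\sigma$. The \emph{relative noise level} is $\delta=\epsilon/\sigma$. Constants in $\cO$, $\Omega$ and $\Theta$ are absolute, except in statements where $r$ is said to be fixed.

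\subsection{Successive Projection Algorithm}

SPA \cite{Araujo} selects $r$ columns greedily; see Alg.~\ref{spa}. All our results hold for every way of breaking ties.

\renewcommand{\thealgorithm}{SPA}
\begin{algorithm}[ht!]
\caption{-- Successive Projection Algorithm \cite{Araujo}\label{spa}}
\begin{algorithmic}[1]
\REQUIRE A matrix $Y$ and an integer $r$.
\ENSURE A set $\cK$ of at most $r$ indices.
\STATE $\cK=\emptyset$.
\WHILE{$|\cK|<r$ and some column of $Y$ is outside the span of $Y(:,\cK)$}
\STATE Add to $\cK$ the index of a column whose distance to that span (its \emph{residual}) is largest.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The \emph{error} of $\cK$ is $\max_i\min_{j\in\cK}\|W(:,i)-\tX(:,j)\|$. Gillis and Vavasis \cite{GV12} proved that SPA has error $\cO(\epsilon\kappa^2(W))$ when $\delta\le\cO(r^{-1/2}\kappa^{-2}(W))$. For ill-conditioned $W$, even an error of order $\epsilon\kappa(W)$ can exceed the distance between two endmembers. We therefore measure identification through the abundances.

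\begin{definition}\label{def:thr}
A set $\cK$ of at most $r$ indices is \emph{$\eta$-pure} if, for each $i$, some $j\in\cK$ has $H(i,j)\ge1-\eta$. For given $n$ and $r$, the \emph{noise threshold} of an algorithm is the supremum of the $\delta_0$ such that its output is $\frac14$-pure whenever Assumption~\ref{ass} holds with $\delta\le\delta_0$.
\end{definition}

An $\eta$-pure set has error at most $\epsilon+2\eta\|W\|$. A \emph{middle point} is a pixel with two abundances equal to $\frac12$. A set that contains one is not $\eta$-pure for any $\eta<\frac12$, because each of its other pixels accounts for at most one endmember. This is the failure tested in the middle points experiments of \cite{GV12,GM}, and all our upper bounds on thresholds exhibit it.

\subsection{Preconditioning}

Preconditioned SPA runs SPA on $Q\tX$, for a matrix $Q$ computed from the data. Gillis and Vavasis \cite{GV13} obtain $Q$ from the minimum volume ellipsoid around the pixels, by semidefinite programming (SDP). For $m=r$ and $\delta\le\cO(r^{-3/2})$, this gives $\kappa(QW)=\cO(1)$ and error $\cO(\epsilon\kappa(W))$, whatever the number of pixels. Mizutani \cite{Miz} treats the case $m>r$.

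Pre-whitening is much cheaper. If $U\Sigma V^T$ is the rank-$r$ truncated SVD of $\tX$, it takes $Q=\Sigma^{-1}U^T$. Then $Q\tX=V^T$, so pre-whitened SPA is the subset selection method of Golub, Klema and Stewart \cite{GKS}. To our knowledge, the best worst-case guarantee for it under Assumption~\ref{ass} is the following.

\begin{theorem}[Gillis and Ma \cite{GM}, Th.~5]\label{th:GM}
Under Assumption~\ref{ass} with $m=r$, if $\delta\le\cO\big(r^{-1/2}(n-r+1)^{-3/2}\big)$, then pre-whitened SPA has error $\cO\big((n-r+1)^{3/2}\epsilon\kappa(W)\big)$.
\end{theorem}

These bounds are described as tight in \cite{GM}, on the basis of an example with $\kappa(QW)=\sqrt{n-r+1}$. That example settles the size of the condition number, but it does not make SPA fail.

The analysis of SPA has since been revisited by Jin et al.\ \cite{Jin} and by Barbarino and Gillis \cite{BG}. The latter sharpen the bound for the first step of SPA. They also prove that the known error bounds have the right dependence on the conditioning of $W$ for SPA, SPA-preconditioned SPA and SDP-preconditioned SPA. Their examples are tailored to these three algorithms and do not address the dependence on $n$.

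\subsection{Motivation and Contribution of the Paper}

Pre-whitening only needs the correlation matrix $\tX\tX^T$, which can be accumulated in one pass over the pixels. It is natural to ask whether its dependence on $n$ is due to the formula $\Sigma^{-1}U^T$ or to the limited information in $\tX\tX^T$.

\begin{definition}
A \emph{correlation-based preconditioning} is an arbitrary deterministic map from $(n,r,\tX\tX^T)$ to a matrix $Q$ with $m$ columns. We denote by $\tau^*(n,r)$ the supremum, over all such maps, of the noise threshold of SPA applied to $Q\tX$.
\end{definition}

We find that both contribute. Our results, summarized in Table~\ref{tab}, are as follows.
\begin{enumerate}
\item In Section~\ref{sec:pw}, we show that the exponent $3/2$ in Theorem~\ref{th:GM} can be replaced by $1$, and by nothing smaller, both for the noise level and for the error.

\item In Section~\ref{sec:damp}, we introduce \emph{damped pre-whitening},
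\[
Q=\big(\Sigma^2+\sqrt n\,\sigma_r(\tX)\,\Sigma\big)^{-1/2}U^T,
\]
and prove that its threshold is $\Omega\big(\max\{n^{-3/4},\,2^{-r}(rn)^{-1/2}\}\big)$.

\item In Section~\ref{sec:low}, we prove our main result, which limits every correlation-based preconditioning (Theorem~\ref{th:main}):
\begin{quote}
Let $3\le r\le n/4$. If $r\le100\ln n$, then $\tau^*(n,r)=\cO(e^{-r/540}\,n^{-1/2})$. If $r>100\ln n$, then $\tau^*(n,r)=\cO(e^{5\ln^2 n/r}\,n^{-3/4})$.
\end{quote}
Hence damped pre-whitening is optimal up to a constant factor for fixed $r$, and also for all $r\ge\ln^2n$. If the preconditioner is told $\epsilon$, the best threshold becomes $\Theta(n^{-1/2})$ for every $r$ (Theorems~\ref{th:ridge} and~\ref{th:known}).
\end{enumerate}

The guarantees hold for all $m\ge r$, and the counterexamples have $m=r$. We have not tried to optimize constants.

\begin{table}[ht!]
\centering
\begin{tabular}{|l|c|c|}
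\hline
Preconditioning & Rank & Noise threshold\\ \hline
Pre-whitening & any & $\Theta(n^{-1})$\\
Best function of $\tX\tX^T$ & $r\ge\ln^2n$ & $\Theta(n^{-3/4})$\\
Best function of $\tX\tX^T$ & fixed & $\Theta(n^{-1/2})$\\
Best function of $\tX\tX^T$ and $\epsilon$ & any & $\Theta(n^{-1/2})$\\ \hline
\end{tabular}
\caption{Noise thresholds of preconditioned SPA for $3\le r\le n/4$.}\label{tab}
\end{table}

\section{Pre-Whitening}\label{sec:pw}

In this section, we first collect two tools that are used for all our guarantees. We then apply them to pre-whitening and give a matching example.

\subsection{Preliminary Bounds}

The first tool is a robustness bound for SPA in terms of abundances. It builds on the strong convexity argument of \cite{GV12}; a condition of the type $\rho K\le\cO(s^2)$ appears in the analysis of the first step in \cite[Th.~3]{BG}. Part~(b) uses the classical growth factor $2^k$ of column pivoting; see, e.g., \cite{GE}.

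\begin{lemma}\label{lem:spa}
Let $Y=BH+[\nu_1,\dots,\nu_n]$, with $H$ as in Assumption~\ref{ass}. Suppose that $\sigma_r(B)\ge s>0$, that the columns of $B$ have norm at most $K$, and that $\|\nu_j\|\le\rho$ and $|\nu_j^TY(:,l)|\le\omega$ for all $j,l$. The output of SPA on $Y$ is $\eta$-pure in each of the following cases:
\begin{enumerate}[(a)]
\item $\displaystyle \frac{\rho\sqrt r}{s}+\frac{\rho K}{s^2}\le\frac1{700}$ and $\displaystyle\eta=\frac{8\rho K}{s^2}$;
\item $\displaystyle \frac{\rho\sqrt r}{s}\le\frac18$ and $\displaystyle\eta=\frac{2^{r+2}\omega+2\rho^2}{s^2}\le\frac1{12\sqrt r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The second tool controls the truncated SVD. It combines the bound on $HH^T$ from \cite{GM} with a perturbation argument similar to that of \cite{Miz}.

\begin{lemma}\label{lem:svd}
Let Assumption~\ref{ass} hold with $\delta\le1/(4\sqrt n)$. Put $W_U=U^TW$ and $n'=n-r+1$. Then
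\begin{equation}\label{eq:svd}
\sigma_r(\tX)\ge\sigma/2,\qquad \|W_U^{-1}\|\le2/\sigma,\qquad \|W_U^{-1}\Sigma\|\le\tfrac32\sqrt{n'}.
\end{equation}
Moreover, if $Q=(\Sigma^2+D)^{-1/2}U^T$ with $D$ diagonal and nonnegative, then
\begin{equation}\label{eq:QW}
\|QW\|\le2,\qquad \sigma_{\min}(QW)^{-2}\le\tfrac94n'+\|W_U^{-1}DW_U^{-T}\|.
\end{equation}
\end{lemma}
\begin{proof}
We have $\|N\|\le\sigma/4$, and $W$ is a submatrix of $WH$. Weyl's inequality gives $\sigma_r(\tX)\ge3\sigma/4$ and
\[
\|(I-UU^T)W\|\le\|(I-UU^T)\tX\|+\|N\|\le2\|N\|\le\sigma/2.
\]
Hence $\sigma_{\min}(W_U)\ge\sigma/2$. It follows that $W_U^{-1}\Sigma V^T=H+W_U^{-1}U^TN$ is within $\frac12$ of $H$ in spectral norm. Since $I\preceq HH^T=I+H'H'^T\preceq n'I$, the singular values of $W_U^{-1}\Sigma$ lie in $[\frac12,\frac32\sqrt{n'}]$. This proves \eqref{eq:svd} and $\|QW\|\le\|\Sigma^{-1}W_U\|\le2$. Finally, $\sigma_{\min}(QW)^{-2}=\|W_U^{-1}(\Sigma^2+D)W_U^{-T}\|$.
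\end{proof}

We will always apply Lemma~\ref{lem:spa} with $Y=Q\tX$, $B=QW$, $K=2$ and $\rho\ge\epsilon\|Q\|$.

\subsection{Robustness Analysis}

\begin{theorem}\label{th:pw}
Under Assumption~\ref{ass}, if $\delta\le\big(8400\sqrt{n(n-r+1)}\big)^{-1}$, then the output of pre-whitened SPA is $72(n-r+1)\delta$-pure. In particular, its error is $\cO\big((n-r+1)\epsilon\kappa(W)\big)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:svd} with $D=0$, we may take $s^{-2}=\frac94n'$ and $\rho=2\delta$. Then
\[
\frac{\rho\sqrt r}{s}+\frac{\rho K}{s^2}=3\delta\sqrt{rn'}+9\delta n'\le12\delta\sqrt{nn'}\le\frac1{700},
\]
and Lemma~\ref{lem:spa}(a) applies.
\end{proof}

\subsection{A Matching Example}\label{sec:tri}

Consider the triangle whose vertices are the columns of
\[
J=\begin{pmatrix}1&1&-1/2\\1&-1&0\\1&1&1\end{pmatrix},
\qquad\text{for which}\qquad
JJ^T=\begin{pmatrix}9/4&0&3/2\\0&2&0\\3/2&0&3\end{pmatrix}\succeq I_3 .
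\]
For integers $t,\ell\ge1$ and $0<\eta\le\frac12$, let $G(t,\ell,\eta)$ be the matrix with the following $18t+2\ell$ columns:
\begin{center}
\begin{tabular}{c|cccc}
column & $(1,\pm1,1)$ & $(1,\pm(1-2\eta),1)$ & $(-\frac12,0,1)$ & $(0,\pm\frac13,1)$\\ \hline
copies (of each sign) & $t$ & $2t$ & $12t$ & $\ell$
\end{tabular}
\end{center}
All of them lie in the triangle, and those of the second type are middle points when $\eta=\frac12$. The rows of $G(t,\ell,\eta)$ are orthogonal, with squared norms
\begin{equation}\label{eq:rows}
\mu_1=9t,\qquad 2\ell/9<\mu_2\le\mu_3,\qquad \mu_3=18t+2\ell .
\end{equation}
For large $\ell$, whitening turns the triangle into a needle whose short edge is far from the origin. Little noise is then needed to push a point of this edge beyond its ends. The same mechanism defeats plain SPA in the two-by-three example of \cite{GM}.

\begin{theorem}\label{th:pwlow}
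Let $r\ge3$, $n\ge r+200$ and $\ell=\lfloor(n-r-15)/2\rfloor$. The noise threshold of pre-whitened SPA is at most $45/\ell$. Moreover, for every $L\ge1$ and $0<\epsilon\le22/\ell$, there is an instance with $\sigma=\Theta(1)$ and $\kappa(W)=\Theta(L)$ on which its error is $\Omega\big((n-r)\epsilon\kappa(W)\big)$.
\end{theorem}
\begin{proof}
Form the block diagonal matrix with blocks $G(1,\ell,\eta)$ and $I_{r-3}$. If it has only $n-1$ columns, append $(0,0,1)$ to the first block and update $\mu_3$. Let $\epsilon=90\eta/\ell<\frac12$, and add $+\epsilon$ and $-\epsilon$ to the first entries of the two copies of $(1,1-2\eta,1)$.

The rows remain orthogonal, and now $\mu_1=9+2\epsilon^2<10$. After whitening, the two blocks are orthogonal, and a column $x$ of the first has squared norm $x_1^2/\mu_1+x_2^2/\mu_2+1/\mu_3$. We have
\[
\frac{(1+\epsilon)^2-1}{\mu_1}>\frac\epsilon5=\frac{18\eta}{\ell}>\frac{1-(1-2\eta)^2}{\mu_2},
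\]
and every column of this block other than $(1+\epsilon,1-2\eta,1)$ has $|x_1|,|x_2|\le1$. So $(1+\epsilon,1-2\eta,1)$ is the first column selected from the block.

Now premultiply the data by $\Diag(1,L,1,L,\dots,L)$. This changes neither the noise nor the row space, on which the run of pre-whitened SPA depends. The formula for $JJ^T$ shows that $1\le\sigma\le\cO(1)$ and $\|W\|=\Theta(L)$. For $\eta=\frac12$, a middle point is selected with $\delta\le45/\ell$.

For $\eta\le\frac14$, the open balls of radius $2\eta L$ around the $r$ endmembers are disjoint, and the pixel above lies in none of them. One ball therefore contains no selected pixel, and the error is at least $2\eta L=\ell\epsilon L/45$.
\end{proof}

\section{Damped Pre-Whitening}\label{sec:damp}

Pre-whitening gives full weight to the weakest singular directions, where the noise matters most. In this section, we reduce that weight.

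\subsection{Description}

When the noise level is known, the standard remedy of adding a multiple of the identity to the correlation matrix is enough.

\begin{theorem}\label{th:ridge}
Let Assumption~\ref{ass} hold and let $12000\sqrt n\,\epsilon\le\sigma_0\le\sigma$. With $Q=(\Sigma^2+n\sigma_0^2I)^{-1/2}U^T$, the output of SPA on $Q\tX$ is $112\sqrt n\,\epsilon/\sigma_0$-pure. In particular, the choice $\sigma_0=12000\sqrt n\,\epsilon$ has noise threshold $\Omega(n^{-1/2})$.
\end{theorem}
\begin{proof}
By \eqref{eq:svd} and \eqref{eq:QW}, we may take $s^{-2}=7n$ and $\rho=\epsilon/(\sqrt n\sigma_0)$. Then $\rho\sqrt r/s\le3\sqrt n\epsilon/\sigma_0$ and $\rho K/s^2=14\sqrt n\epsilon/\sigma_0$. Lemma~\ref{lem:spa}(a) applies.
\end{proof}

The correlation matrix does not reveal a suitable $\sigma_0$, because $\sigma_r(\tX)/\sigma$ can have any order between $1$ and $\sqrt n$. Alg.~\ref{dpw} needs no such information. It agrees with pre-whitening, within a factor $\sqrt2$, on directions whose singular value exceeds $\sqrt n\,\sigma_r(\tX)$. It attenuates the other directions progressively, by up to about $n^{1/4}$.

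\renewcommand{\thealgorithm}{D-PW}
\begin{algorithm}[ht!]
\caption{-- Damped Pre-Whitening\label{dpw}}
\begin{algorithmic}[1]
\REQUIRE The matrix $\tX\tX^T$ and the integers $n$ and $r$.
\ENSURE A preconditioner $Q$.
\STATE Compute the $r$ leading eigenvectors $U$ and eigenvalues $\Sigma^2$ of $\tX\tX^T$, in decreasing order.
\STATE $Q=\big(\Sigma^2+\sqrt n\,\Sigma_{rr}\,\Sigma\big)^{-1/2}U^T$.
\end{algorithmic}
\end{algorithm}

\subsection{Robustness Analysis}

\begin{theorem}\label{th:damp}
Under Assumption~\ref{ass}, the output of SPA preconditioned with Alg.~\ref{dpw} is
\begin{enumerate}[(a)]
\item $128\,n^{3/4}\delta$-pure if $\delta\le n^{-3/4}/14000$;
\item $2^{r+6}\sqrt n\,\delta$-pure if $\delta\le2^{-r}(rn)^{-1/2}/768$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:svd} applies in both cases. Let $\theta=\sigma_r(\tX)/\sigma\ge\frac12$ and $D=\sqrt n\,\theta\sigma\Sigma$. By \eqref{eq:svd},
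\[
\|W_U^{-1}DW_U^{-T}\|\le\sqrt n\,\theta\sigma\,\|W_U^{-1}\Sigma\|\,\|W_U^{-1}\|\le3n\theta .
\]
We also have $\|Q\|\le(n^{1/4}\theta\sigma)^{-1}$ and
\[
\|Q^TQ\tX\|=\|(\Sigma^2+D)^{-1}\Sigma\|\le(\sqrt n\,\theta\sigma)^{-1}.
\]
Since $\nu_j^TY(:,l)=N(:,j)^TQ^TQ\tX(:,l)$, we may use Lemma~\ref{lem:spa} with
\[
s^{-2}=8n\theta,\qquad \rho=\frac{\delta}{n^{1/4}\theta},\qquad \omega=\frac{\delta}{\sqrt n\,\theta}.
\]
The unknown $\theta$ cancels in the two ratios that matter:
\[
\frac{\rho K}{s^2}=16\,n^{3/4}\delta,\qquad \frac{\omega}{s^2}=8\sqrt n\,\delta,
\qquad\text{while}\qquad \frac\rho s\le4n^{1/4}\delta .
\]
In case (a), $r\le n$ gives $\rho\sqrt r/s+\rho K/s^2\le20n^{3/4}\delta\le1/700$. In case (b), $\rho\sqrt r/s\le\frac18$ and
\[
\frac{2^{r+2}\omega+2\rho^2}{s^2}\le2^{r+5}\sqrt n\,\delta+32\sqrt n\,\delta^2\le2^{r+6}\sqrt n\,\delta\le\frac1{12\sqrt r}.\qedhere
\]
\end{proof}

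Part (b) holds because the preconditioned noise has small inner products with all preconditioned pixels. The projections made by SPA can enlarge these inner products, which accounts for the factor $2^r$. We show next that no correlation-based preconditioning avoids an exponential loss of this kind.

\section{Limits of Correlation-Based Preconditioning}\label{sec:low}

We fix a correlation matrix, look at the preconditioner $Q$ assigned to it, and build a data set with that correlation matrix on which $Q$ fails. The argument has three parts:
\begin{itemize}
\item The whitened triangle of Section~\ref{sec:tri} supplies a middle point that is almost tied with two pure pixels.
\item A chain of $k$ further endmembers forces SPA to make projections that amplify the effect of the noise on this near tie (Lemma~\ref{lem:con}).
\item The short edge of the triangle is placed in one of two planes, depending on how much $Q$ attenuates the noise (Theorem~\ref{th:main}).
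\end{itemize}
The chain borrows the idea of Kahan's example for pivoted QR \cite{Kahan}, in which slowly decreasing pivots conceal exponential growth. Here the chain must consist of orthogonal vectors, to be compatible with the prescribed correlation matrix. Its order of selection must also survive an arbitrary preconditioner.

In this section, $m=r$ and $3\le r\le n/4$. We assume that $n$ exceeds a large absolute constant. Nothing is lost, since a noise threshold is at most one (take $W=I_r$ and $N=-H$). We write $P_{\cE}$ for the orthogonal projector onto a subspace $\cE$.

\subsection{Construction in Whitened Coordinates}

Fix an integer $k$ and a real number $p$ with
\begin{equation}\label{eq:par}
0\le k\le\min\{r-3,\ 1+\ln^2n\},\qquad 0<p\le\tfrac12,\qquad p^2k\le\tfrac1{32}\ln n,
\end{equation}
and define
\[
g=(1-p)^{-k/2},\qquad d_j=e^{-p^2j},\qquad t=\lceil d_k^{-2}\rceil,\qquad \lambda=\frac1{3\sqrt t}.
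\]
The number $g$ is the amplification produced by the chain. Note that
\begin{equation}\label{eq:lam}
d_k^2\ge n^{-1/16},\qquad d_k^2/18\le\lambda^2\le d_k^2/9 .
\end{equation}

\begin{lemma}\label{lem:con}
Let $A\in\R^{r\times r}$ be positive definite, with orthonormal eigenvectors $u_1,\dots,u_r$ and eigenvalues $a_1\ge\dots\ge a_r$, and put $a_0=\infty$. Let $u$ be one of $u_{k+1},\dots,u_r$, with eigenvalue $a$, and let $\cV=\spn(u_1,\dots,u_k,u)$. Suppose that
\begin{itemize}
\item $z$ is a unit vector orthogonal to $u_1,\dots,u_k$, with $z^Tu\ge\frac12$;
\item $\cE$ is a two-dimensional subspace of $\cV^\perp$, and $\beta=\max\{x^TAx: x\in\cE,\ \|x\|=1\}$;
\item the number $\epsilon$ satisfies
\begin{equation}\label{eq:eps}
\frac{200\,g\beta}{\lambda n\min\{a_k,\,g^2a\}}<\epsilon<\frac18 .
\end{equation}
\end{itemize}
Then there is a matrix $\tX_0=W_0H+N_0\in\R^{r\times n}$ satisfying Assumption~\ref{ass} such that
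\begin{enumerate}[(i)]
\item $\tX_0\tX_0^T=\frac54I$, and the columns of $N_0$ are multiples of $z$ of norm at most $\epsilon$;
\item $W_0W_0^T\succeq\lambda^2(I-P_\cE)+\frac1nP_\cE$, and the singular values of $W_0$ depend only on $n,r,k,p$;
\item SPA applied to $A^{1/2}\tX_0$ selects a middle point.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the noiseless data.} Put $v_1=u$ and, for $j=1,\dots,k$,
\[
o_j=\sqrt{1-p}\;u_j+\sqrt p\;v_j,\qquad v_{j+1}=-\sqrt p\;u_j+\sqrt{1-p}\;v_j .
\]
Write $v=v_{k+1}$. Each step is a plane rotation. Hence, for $1\le j\le k+1$, the vectors $o_1,\dots,o_{j-1},v_j,u_j,\dots,u_k$ form an orthonormal basis of $\cV$, and $v_j\in\spn(u,u_1,\dots,u_{j-1})$. For $j\le l$,
\begin{equation}\label{eq:inner}
v_j^Tv_l=(1-p)^{(l-j)/2},\qquad v_j^To_l=\sqrt p\,(1-p)^{(l-j)/2}.
\end{equation}
Let $f_1,f_2$ be an orthonormal basis of $\cE$ and let $\ell=\lfloor n/16\rfloor$. Define a matrix $X_1$ with three groups of columns.
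\begin{itemize}
\item \emph{The chain.} For each $j\le k$, take the endmember $d_jo_j$ and $t$ copies of $\sqrt{(1-d_j^2)/t}\;o_j$. These copies are strictly shorter than the endmember.
\item \emph{The triangle.} Take $[v,f_1,f_2]\,\Lambda\,G(t,\ell,\frac12)$, where $\Lambda=\Diag(\mu_1,\mu_2,\mu_3)^{-1/2}$, so that $\Lambda_{11}=\lambda$. Its endmembers are the columns of $[v,f_1,f_2]\Lambda J$.
\item \emph{The rest.} Take $r-k-3$ endmembers forming an orthonormal basis of $(\cV+\cE)^\perp$.
\end{itemize}
Let $W_0$ collect these $r$ endmembers. By construction $X_1X_1^T=I$, so the columns of $X_1$ have norm at most one. There are at most $k(t+1)+18t+n/8+n/4\le n/2$ of them, because $t\le2n^{1/16}$. We set
\[
W_0H=[X_1,\ \tfrac12X_1,\ 0]\in\R^{r\times n},
\]
and $H$ is as required by Assumption~\ref{ass}. By \eqref{eq:rows},
\begin{equation}\label{eq:thin}
\mu_2\le\mu_3\le n,\qquad \mu_2^{-1}+\mu_3^{-1}\le5/\ell\le100/n .
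\end{equation}
The three groups span mutually orthogonal subspaces. So (ii) follows from \eqref{eq:thin}, $JJ^T\succeq I$ and $d_j\ge\lambda$.

\medskip
\emph{Step 2: the noise.} The triangle contains $4t$ copies of the middle point $x_*=\lambda v+\mu_3^{-1/2}f_2$. In the first block, replace two of them by $x_\pm=x_*\pm\epsilon z$. This adds $2\epsilon^2zz^T$ to the correlation matrix. To compensate, replace the second block by
\[
\tfrac12(I-\gamma zz^T)X_1,\qquad \gamma=1-\sqrt{1-8\epsilon^2}\le8\epsilon^2 .
\]
Its correlation matrix becomes $\frac14I-2\epsilon^2zz^T$, and each of its columns moves along $z$ by at most $4\epsilon^2$. This defines $\tX_0$ and proves (i).

\medskip
\emph{Step 3: the residuals.} Since $\tX_0$ has rank $r$, SPA makes $r$ selections. At a given iteration, let $|x|$ be the distance from $A^{1/2}x$ to the span of the selected columns of $A^{1/2}\tX_0$. This is a seminorm. Let $R>0$ be its maximum over the columns of $\tX_0$.

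We have $2\epsilon|z|=|x_+-x_-|\le2R$, and every column of $X_1$ still occurs in $\tX_0$. A column of the second block therefore has residual at most $R/2+4\epsilon^2|z|\le(\frac12+4\epsilon)R<R$. Thus only columns of the first block are ever selected.

We claim that, until $x_+$ or $x_-$ is selected, the following holds.
\begin{quote}
$(*)$ For some $1\le j\le k+1$, the selected columns are $d_1o_1,\dots,d_{j-1}o_{j-1}$, together with some columns of the third group.
\end{quote}
The chain and the third group span only $r-3$ dimensions, so the claim implies (iii). It is true initially. Assume $(*)$ at the current iteration.

The subspaces $\cV$ and $\cV^\perp$ are invariant under $A$, and each selected column lies in one of them. Hence
\begin{equation}\label{eq:split}
|x|^2=|P_\cV x|^2+|x-P_\cV x|^2 .
\end{equation}
The orthogonal complement of $A^{1/2}\spn(o_1,\dots,o_{j-1})$ in $\cV$ is spanned by $A^{-1/2}v_j$ and $u_j,\dots,u_k$. These vectors are mutually orthogonal, since $A^{-1/2}v_j\in\spn(u,u_1,\dots,u_{j-1})$. For $x\in\cV$, we obtain
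\begin{equation}\label{eq:res}
|x|^2=\alpha_j(v_j^Tx)^2+\sum_{i=j}^ka_i(u_i^Tx)^2,\qquad \alpha_j=\frac1{v_j^TA^{-1}v_j}.
\end{equation}
By \eqref{eq:inner}, $u^Tv=1/g$, so $v^TA^{-1}v\le1/a_k+1/(g^2a)$. Therefore
\begin{equation}\label{eq:alpha}
\alpha_{k+1}\ge\alpha_*:=\tfrac12\min\{a_k,\,g^2a\}.
\end{equation}

\medskip
\emph{Step 4: the chain is selected in order.} If $j=k+1$, all chain columns have residual zero. If $j\le k$, then \eqref{eq:res} gives
\begin{equation}\label{eq:oj}
|o_j|^2=p\alpha_j+(1-p)a_j .
\end{equation}
For $j<l\le k$, put $q=(v_j^To_l)^2=p(1-p)^{l-j}$, so that $0\le p-q\le p^2(l-j)$. Then
\[
|o_l|^2\le q\alpha_j+(1-q)a_j\le\frac{1-q}{1-p}\,|o_j|^2\le\big(1+2p^2(l-j)\big)|o_j|^2<\frac{d_j^2}{d_l^2}\,|o_j|^2 .
\]
Also, $|o_l|=0$ for $l<j$. The only chain column that can be selected next is thus $d_jo_j$.

\medskip
\emph{Step 5: no noiseless column of the triangle is selected.} Such a column is $x=\xi v+y$, where $\xi\in[-\lambda,\lambda]$, $y\in\cE$ and $\|y\|^2\le100/n$ by \eqref{eq:thin}. By \eqref{eq:split},
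\begin{equation}\label{eq:clean}
|x|^2\le\lambda^2|v|^2+100\beta/n .
\end{equation}

Suppose first that $\alpha_j\ge\alpha_*$. We have $P_\cV x_+=\lambda v+\epsilon(z^Tu)u$. The vector $u$ is orthogonal to $u_j,\dots,u_k$, and \eqref{eq:inner} gives $(v_j^Tv)(v_j^Tu)=1/g$ for every $j$. Expanding \eqref{eq:res} and using \eqref{eq:eps}, we get
\[
|x_+|^2\ge\lambda^2|v|^2+\frac{2\lambda\epsilon(z^Tu)\alpha_j}{g}
\ge\lambda^2|v|^2+\frac{\lambda\epsilon\alpha_*}{g}
>\lambda^2|v|^2+\frac{100\beta}{n}\ge|x|^2 .
\]

Suppose now that $\alpha_j<\alpha_*$. Then $j\le k$ by \eqref{eq:alpha}, and $\alpha_j<a_k\le a_j$. So \eqref{eq:res} gives $|v|^2\le a_j$. Also $\beta\le a_k\le a_j$, because $\cE$ is orthogonal to $u_1,\dots,u_k$. By \eqref{eq:clean}, \eqref{eq:lam} and \eqref{eq:oj},
\[
|x|^2\le a_j\Big(\frac{d_k^2}{9}+\frac{100}{n}\Big)<\frac{a_jd_k^2}{2}\le|d_jo_j|^2 .
\]

In both cases $x$ is not selected. The next selection is therefore $d_jo_j$, a column of the third group, or one of $x_\pm$. This proves the claim.
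\end{proof}

\subsection{Known Noise Level}

The case $k=0$ of Lemma~\ref{lem:con} shows that Theorem~\ref{th:ridge} is optimal.

\begin{theorem}\label{th:known}
Let $3\le r\le n/4$, and let $Q$ be any function of $n$, $r$, $\tX\tX^T$, $\epsilon$ and the singular values of $W$. The noise threshold of SPA applied to $Q\tX$ is $\cO(n^{-1/2})$.
\end{theorem}
\begin{proof}
Take $k=0$ and $p=\frac12$, so that $g=1$ and $\lambda=\frac13$. Let $Q$ be the matrix assigned to the correlation matrix $\frac54I$, the noise level $\epsilon=700/n$ and the singular values in Lemma~\ref{lem:con}(ii).

If $Q$ has rank $r$, apply the lemma with $A=Q^TQ$, $u=z=u_1$ and $\cE=\spn(u_2,u_3)$. Condition \eqref{eq:eps} holds because $\beta\le a$. The matrices $Q\tX_0$ and $A^{1/2}\tX_0$ have the same Gram matrix, so SPA on $Q\tX_0$ selects a middle point. If $Q$ has smaller rank, use the instance built for $A=I$; SPA then selects fewer than $r$ columns. In both cases $\sigma\ge n^{-1/2}$ by (ii), so $\delta\le700/\sqrt n$.
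\end{proof}

\subsection{Unknown Noise Level}

We now use a correlation matrix with a weak and a strong eigenspace, and put the noise in the weak one. If $Q$ attenuates the noise too little, we put the short edge in the strong eigenspace. Then $\sigma$ is large, and so is the permitted noise. If $Q$ attenuates the noise too much, we put the short edge in directions that $Q$ attenuates at least as much.

\begin{theorem}\label{th:main}
Let $3\le r\le n/4$. Then
\[
\tau^*(n,r)=
\begin{cases}
\cO\big(e^{-r/540}\,n^{-1/2}\big)&\text{if } r\le100\ln n,\\[2pt]
\cO\big(e^{5\ln^2n/r}\,n^{-3/4}\big)&\text{if } r>100\ln n.
\end{cases}
\]
\end{theorem}
\begin{proof}
Theorem~\ref{th:known} covers $r<9$. Let $r\ge9$ and $k=\min\{\lfloor r/9\rfloor,\lceil\ln^2n\rceil\}$. Let $g$ be any number with
\begin{equation}\label{eq:g}
0<\ln g\le\min\{k/32,\ (\ln n)/4\},
\end{equation}
and put $p=1-g^{-2/k}$. Then $p\le2\ln g/k\le\frac1{16}$ and $p^2k\le4\ln^2g/k\le\frac1{32}\ln n$, so \eqref{eq:par} holds.

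\medskip
\emph{The correlation matrix.} Let $\cZ$ be the span of the first $r-k-3$ coordinate vectors, and let
\[
T=P_\cZ+\sqrt n\,(I-P_\cZ).
\]
Fix a correlation-based preconditioning, and let $Q$ be its value at $\frac54T^2$. If $Q$ has rank less than $r$, it fails on the noiseless matrix $[\sqrt{5/4}\,T,\,0]$. Otherwise $A=TQ^TQT$ is positive definite, and we denote its eigenpairs as in Lemma~\ref{lem:con}.

\medskip
\emph{The direction of the noise.} The subspace $\cZ'=\cZ\cap\{u_1,\dots,u_k\}^\perp$ has dimension at least $r-2k-3$. Since $r\ge9k$ and $k\ge1$,
\[
\sum_{i=k+1}^{r-2}\|P_{\cZ'}u_i\|^2\ge\dim\cZ'-2\ge r-2k-5\ge\frac{r-k-2}{4}.
\]
So some $u=u_i$ with $k<i\le r-2$ has $\|P_{\cZ'}u\|\ge\frac12$. Let $a$ be its eigenvalue, and take $z=P_{\cZ'}u/\|P_{\cZ'}u\|$. This vector satisfies the hypothesis of Lemma~\ref{lem:con}, and $Tz=z$.

For any admissible $\cE$ and $\epsilon$, the lemma now gives an instance
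\[
\tX=T\tX_0=WH+N_0,\qquad W=TW_0,
\]
with noise level $\epsilon$ and correlation matrix $\frac54T^2$. Its preconditioner is therefore $Q$. Since $Q\tX$ has the same Gram matrix as $A^{1/2}\tX_0$, SPA selects a middle point. It remains to choose $\cE$ and $\epsilon$. Both choices below have $\epsilon<\frac18$, by \eqref{eq:lam} and \eqref{eq:g}.

\medskip
\emph{Case 1: $a_k\le g^2a$.} We have $\dim\cZ^\perp=k+3$ and $\dim\cV=k+1$, so we can choose $\cE\subseteq\cZ^\perp\cap\cV^\perp$. Then $\beta\le a_k$, and \eqref{eq:eps} holds with $\epsilon=300g/(\lambda n)$. Since $TP_\cE=P_\cE T=\sqrt nP_\cE$ and $T\succeq I$, part (ii) of the lemma gives
\[
WW^T\succeq\lambda^2T^2(I-P_\cE)+P_\cE\succeq\lambda^2I .
\]
Using $g^2\le\sqrt n$, we get
\[
\delta\le\frac{300\,g}{\lambda^2n}\le\frac{300}{\lambda^2g\sqrt n}.
\]

\emph{Case 2: $a_k>g^2a$.} Choose $\cE=\spn(u_{r-1},u_r)$. Then $\beta\le a$, and \eqref{eq:eps} holds with $\epsilon=300/(\lambda gn)$. Since $\lambda^2\ge1/n$, part (ii) gives $WW^T\succeq T^2/n\succeq I/n$, so
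\[
\delta\le\frac{300}{\lambda g\sqrt n}\le\frac{300}{\lambda^2g\sqrt n}.
\]

\emph{Choice of $g$.} By \eqref{eq:lam}, $\lambda^{-2}\le18e^{2p^2k}\le18e^{8\ln^2g/k}$. We have shown that
\[
\tau^*(n,r)\le\frac{5400\,e^{8\ln^2g/k}}{g\sqrt n}\qquad\text{for every $g$ satisfying \eqref{eq:g}.}
\]
If $r\le100\ln n$, then $k=\lfloor r/9\rfloor$ and $g=e^{k/50}$ is admissible. It gives $\tau^*(n,r)\le5400\,e^{-k/60}/\sqrt n$. If $r>100\ln n$, then $k\ge\min\{r/10,\ln^2n\}\ge8\ln n$, so $g=n^{1/4}$ is admissible. In this case $8\ln^2g/k=\ln^2n/(2k)\le\frac12+5\ln^2n/r$.
\end{proof}

Theorems~\ref{th:damp} and~\ref{th:main} together locate the change of exponent.

\begin{corollary}
Let $3\le r\le n/4$ and $n\to\infty$. Then
\[
\tau^*(n,r)=
\begin{cases}
\Theta(n^{-1/2})&\text{if $r$ is fixed},\\
n^{-1/2+o(1)}&\text{if } r/\ln n\to0,\\
n^{-3/4+o(1)}&\text{if } r/\ln n\to\infty,\\
\Theta(n^{-3/4})&\text{if } r\ge\ln^2n .
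\end{cases}
\]
The same estimates hold for the noise threshold of SPA with damped pre-whitening.
\end{corollary}

\section{Conclusion and Further Research}

We have determined what the correlation matrix can offer to SPA in the worst case. Pre-whitening tolerates relative noise of order $n^{-1}$. A different function of the same singular values raises this to $n^{-3/4}$ for every rank, and to $n^{-1/2}$ for fixed rank. No correlation-based preconditioning improves on the first rate when $r\ge\ln^2n$, or on the second when $r\ge3$. In particular, none has a threshold independent of $n$, as the SDP-based preconditioning does for $m=r$.

Several questions remain open:
\begin{itemize}
\item Find the exact exponent of $\tau^*(n,r)$ when $r$ is proportional to $\ln n$.
\item Our impossibility results concern deterministic preconditioners. Random ones, and those that also use the mean or higher moments of the pixels, may do better.
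\item As in \cite{GM}, Assumption~\ref{ass} allows $W$ to have negative entries and abundances to sum to less than one. Section~\ref{sec:low} uses both freedoms, and we do not know whether the exponent $3/4$ persists without them.
\end{itemize}

\appendix

\section{Proof for Lemma~\ref{lem:spa}}\label{app}

Write $y_j$ and $b_i$ for the columns of $Y$ and $B$. Let $j_1,j_2,\dots$ be the selected indices, let $P_k$ be the projector onto the orthogonal complement of $y_{j_1},\dots,y_{j_k}$, and put $K_k=\max_i\|P_kb_i\|\le K$. In both cases of the lemma, $\eta\le\frac18$ and $\sqrt r\rho\le s/8$.

We prove by induction on $k$ that, after renumbering the endmembers,
\begin{equation}\label{eq:ind}
H(i,j_i)\ge1-\eta\ \text{ for } i\le k,\qquad \|E_k\|\le\tfrac18,
\end{equation}
where $E_k=H(:,[j_1,\dots,j_k])-I_r(:,1{:}k)$. There is nothing to prove for $k=0$. Suppose that \eqref{eq:ind} holds up to some $k<r$, and put $q_i=P_kb_i$ and $q_0=0$.

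\paragraph{The projected endmembers.} Let $x\in\R^r$ vanish in its first $k$ entries. For every $c\in\R^k$,
\[
\big\|Bx-[y_{j_1},\dots,y_{j_k}]c\big\|\ge s\Big(\sqrt{\|x\|^2+\|c\|^2}-\|E_kc\|\Big)-\sqrt r\rho\|c\|\ge\tfrac34s\|x\| .
\]
Hence
\begin{equation}\label{eq:sep}
K_k\ge\tfrac34s\ge6\rho,\qquad \|q_i-q_l\|\ge\tfrac{3\sqrt2}{4}s\quad\text{for distinct } i,l>k .
\end{equation}
For $1\le i\le k$, the equation $P_ky_{j_i}=0$ gives $\frac78\|q_i\|\le\frac18K_k+\rho$, so $\|q_i\|\le K_k/3$.

\paragraph{The next selection.} Let $y_l$ be a pure pixel of an endmember attaining $K_k$. Its residual is at least $K_k-\rho>0$, so SPA selects another column $y_j$, with $\|P_ky_j\|\ge\|P_ky_l\|$. Put
\[
h=H(:,j),\qquad h_0=1-\sum_{i=1}^rh_i,\qquad \bar q=\sum_{i=0}^rh_iq_i,\qquad \Delta=K_k^2-\|\bar q\|^2 .
\]
Since $\|\bar q\|\ge K_k-2\rho$, we have
\begin{equation}\label{eq:D1}
\Delta\le4\rho K_k .
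\end{equation}
For a second bound, note that each projection subtracts from a projected column a multiple of the projected pivot. The coefficient has absolute value at most one, because the pivot has the largest residual. So $|\nu_{j'}^TP_ky_{l'}|\le2^k\omega$ for all $j',l'$, and
\[
\Delta=\|P_k(y_l-\nu_l)\|^2-\|P_k(y_j-\nu_j)\|^2\le4\cdot2^k\omega+\rho^2\le2^{r+1}\omega+\rho^2 .
\]
In both cases of the lemma, we conclude that $\Delta\le\eta s^2/2\le s^2/16$.

Now use the identity
\[
\Delta=\sum_{i=0}^rh_iD_i,\qquad D_i=K_k^2-\|q_i\|^2+\|q_i-\bar q\|^2\ge0 .
\]
For $0\le i\le k$, we have $D_i\ge\frac89K_k^2\ge s^2/2$. Some index has $D_i\le\Delta\le s^2/16$. It must exceed $k$, and we renumber it as $k+1$. Then $\|q_{k+1}-\bar q\|\le s/4$, and \eqref{eq:sep} gives $D_i\ge\|q_i-\bar q\|^2\ge s^2/2$ for $i>k+1$. Therefore
\begin{equation}\label{eq:pure}
1-h_{k+1}\le2\Delta/s^2\le\eta .
\end{equation}

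\paragraph{The bound on $E_{k+1}$.} In case (b), each column of $E_{k+1}$ has norm at most $\sqrt2\eta$, so $\|E_{k+1}\|\le\sqrt{2r}\,\eta\le\frac18$.

In case (a), call an off-diagonal entry $h_i$ of the new column \emph{near} if $D_i\le K_k^2/16$, and \emph{far} otherwise. Entries of earlier columns are classified in the same way, at the iteration that created them. By \eqref{eq:D1} and \eqref{eq:sep}, the far entries of a column sum to at most $16\Delta/K_k^2\le64\rho/K_k\le86\rho/s$. The matrix of far entries thus has norm at most $86\sqrt r\rho/s$.

If $h_i$ is near, then $\|P_kb_i\|\ge\frac{\sqrt{15}}4K_k$, whereas
\[
\|P_{k+1}b_i\|\le\|q_i-P_ky_j\|\le K_k/4+\rho\le\tfrac5{12}K_k .
\]
Consequently, if row $i$ has near entries at two iterations $k'<k''$, then $K_{k''}\le\frac4{\sqrt{15}}\cdot\frac5{12}K_{k'}\le K_{k'}/2$. By \eqref{eq:D1} and \eqref{eq:pure}, an entry created at iteration $k'$ is at most $\eta K_{k'}/K$. The near entries therefore sum to at most $2\eta$ in each row, and to at most $\eta$ in each column. The matrix they form has norm at most $\sqrt2\eta$.

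The diagonal part of $E_{k+1}$ has norm at most $\eta$. Altogether,
\[
\|E_{k+1}\|\le(1+\sqrt2)\frac{8\rho K}{s^2}+\frac{86\sqrt r\rho}{s}\le\frac{86}{700}<\frac18 .
\]
This completes the induction, and \eqref{eq:ind} with $k=r$ is the statement of the lemma. \qed

\end{document}
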